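# Tallying Bandits: A Sharp Complete Policy Regret Rate and an Unavoidable $m^2K$ Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tallying bandit, the mean loss of an action is an unknown function of how often that action appears among the last $m$ plays. For $K$ actions and horizon $T$, Malik, Li and Singh placed the minimax complete policy regret between $\Omega(\sqrt{mKT})$ and $\widetilde O(mK\sqrt T)$. We give an algorithm with regret $O(\sqrt{mKT}+m^2K\log\log m)$, which determines the minimax rate up to a numerical constant at long horizons. Our main result is that the additive term cannot be removed. For $K\ge m$ and $T\ge mK$, every algorithm has worst case regret $\Omega(\min\{m^2K,\ \sqrt{mKT}\,(T/mK)^{1/320}\})$. Thus for $K\ge m$ and $T\ge m^{2.99}K$ the minimax regret is $\sqrt{mKT}+m^2K$, up to a $\log\log m$ factor on the second term. The rate $\sqrt{mKT}$ fails by a polynomial factor at every horizon polynomially between $mK$ and $m^3K$.

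## 1 Introduction

A recommendation, a route or a worker may become better or worse through recent use. An algorithm that chooses among such options changes the losses it will later face. It is therefore natural to compare it with the best sequence of actions, each sequence being evaluated on the history that it creates. This comparison is called the *complete policy regret* (CPR).

Malik, Li and Singh [MLS22] introduced the *tallying bandit* as a model in which the CPR can be controlled without assuming anything about the shape of the losses. Their main theorem is an $\widetilde O(mK\sqrt T)$ upper bound. They also proved an $\Omega(\sqrt{mKT})$ lower bound, and asked for the true rate.

For the special case of monotone losses, Awasthi, Bhatia, Gollapudi and Kollias [ABGK22] obtained, with probability $1-\delta$, the bound
$$
O\Big(\sqrt{mKT\log(mKT/\delta)}+m^2K\log\tfrac{T}{mK}\Big). \tag{1}
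$$
Their confidence sets do not use monotonicity, so we regard (1) as the benchmark for general tallying bandits too. Its first term exceeds the known lower bound by a logarithmic factor. Its second term exceeds it by a polynomial factor when $T$ is polynomially smaller than $m^3K$. We address both terms.

- We give an algorithm whose CPR is $O(\sqrt{mKT\log(e/\delta)}+m^2K\log\log m)$ with probability $1-\delta$. The minimax expected CPR is consequently $\Theta(\sqrt{mKT})$, with no logarithmic factor, once $T\gtrsim m^3K(\log\log m)^2$.
- For $K\ge m$, we prove a lower bound of order $\min\{m^2K,\ \sqrt{mKT}(T/mK)^{1/320}\}$. To our knowledge, this is the first lower bound for tallying bandits that exceeds $\sqrt{mKT}$. It shows that the $m^2K$ term is necessary, and that $m^3K$ is essentially the horizon at which the rate $\sqrt{mKT}$ sets in.

## 2 Problem Formulation

### 2.1 Tallying Bandits & Complete Policy Regret

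There is a set $\mathcal X$ of $K\ge2$ actions, a known memory $m$ and a known horizon $T$. For an action sequence $a_1,\dots,a_T$ and an interval of timesteps $I$, let $N_i(I)$ be the number of plays of action $i$ in $I$. Write
$$
y_i(t)=N_i\big((t-m,t]\big).
$$
The *tally* of the play at time $t$ is $y_{a_t}(t)$. A tallying bandit is given by unknown functions $h_i:\{1,\dots,m\}\to[0,1]$. At time $t$ the player observes a random variable in $[0,1]$ whose mean, given the past and $a_t$, is $h_{a_t}(y_{a_t}(t))$. Define
$$
\mathcal L(a_{1:T})=\sum_{t=1}^T h_{a_t}(y_{a_t}(t)),\qquad
\mathcal R^{\rm cp}_T=\mathcal L(a_{1:T})-\min_{\pi\in\mathcal X^T}\mathcal L(\pi).
$$
The minimax regret $\mathfrak R(m,K,T)$ is the infimum over randomized algorithms of the supremum over tallying bandits of $\mathbb E[\mathcal R^{\rm cp}_T]$. The symbols $O,\Omega,\Theta$ hide only numerical constants. We use one earlier result about this model [MLS22, Theorem 2]:
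$$
\mathfrak R(m,K,T)=\Omega(\sqrt{mKT})\qquad\text{for }T\ge mK. \tag{2}
$$

### 2.2 The Cost of Changing Plans

The problem has $mK$ unknown parameters. An optimistic algorithm may change its plan on account of each of them, and a change can cost $m$ while the old actions leave the memory. This produces the $m^2K$ term in (1).

There are good reasons to suspect that this accounting is wasteful. Playing one action $m$ times in a row visits all of its tallies, and with noiseless feedback the regret is only $O(mK)$ [MLS22, Proposition 1]. Moreover, a policy of period $m$ can move from one tally to the next by altering a single play per period. The hard instances behind (2) can be explored cheaply in this way. This leads to our question.

> *Can a player always move cheaply between nearby tallies, and so attain regret $\widetilde O(\sqrt{mKT})$ at every horizon?*

## 3 Main Results

Section 3.1 sharpens the upper bound. Section 3.2 answers the question in the negative.

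### 3.1 Upper Bound

Our algorithm keeps an optimistic value $\theta(\alpha)$ for every pair $\alpha=(i,y)$ of an action and a tally. It follows a plan that is optimal for these values. A value is updated only when the number of observations of its pair reaches a *checkpoint*.

Put $\bar n=T/(mK)$. We may assume $\bar n\ge1$, since otherwise every algorithm has regret at most $T\le\sqrt{mKT}$. Define
$$
\kappa(n)=\max\Big\{\frac n{\bar n},\frac{\bar n}n\Big\},\qquad
b(n)=\sqrt{\frac{\log(e\kappa(n)/\delta)}{n}},
$$
and let the checkpoints be
$$
n_1=1,\qquad n_{l+1}=\max\{2n_l,\ \lceil n_l^{2/3}\bar n^{1/3}\rceil\}.
$$

> **Algorithm 1: Optimistic planning with sparse checkpoints**
>
> **Input:** $m,K,T$ and $\delta\in(0,1)$.
> 1. Set $\theta(\alpha)=0$ for every pair $\alpha$.
> 2. Given the actions played so far, compute a continuation to time $T$ that minimizes the total loss when $h$ is replaced by $\theta$.
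> 3. Follow it until time $T$, or until an observation brings the sample size of some pair $\alpha$ to a checkpoint $n_l$.
> 4. In the latter case, set $\theta(\alpha)=\max\{0,\widehat h_l(\alpha)-b(n_l)\}$, where $\widehat h_l(\alpha)$ is the mean of those $n_l$ observations. Return to line 2.

**Theorem 1.** *There is a numerical constant $C$ such that, on every tallying bandit, Algorithm 1 satisfies*
$$
\mathcal R^{\rm cp}_T\le C\Big(\sqrt{mKT\log(e/\delta)}+m^2K\log\log(16m)\Big)
$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb E[\mathcal R^{\rm cp}_T]$.*

The proof is in Appendix A. Taking $\delta=1/2$ and using (2), we obtain $\mathfrak R(m,K,T)=\Theta(\sqrt{mKT})$ for all $K\ge2$ and $T\ge m^3K(\log\log(16m))^2$.

### 3.2 Lower Bound

**Theorem 2.** *There is a numerical constant $c>0$ such that, for all $K\ge m$ and $T\ge mK$,*
$$
\mathfrak R(m,K,T)\ge c\,\min\Big\{m^2K,\ \sqrt{mKT}\,\Big(\frac{T}{mK}\Big)^{1/320}\Big\}.
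$$

The proof is in Appendix B. If $T=m^{1+\beta}K$ with $0<\beta<2$, the bound exceeds $\sqrt{mKT}$ by a factor of order $m^{\min\{\beta/320,\,1-\beta/2\}}$. Since $1.99\cdot161/320>1$, the minimum equals $m^2K$ whenever $T\ge m^{2.99}K$. Together with Theorem 1 and (2), this gives the following.

**Corollary 1.** *For $K\ge m$ and $T\ge m^{2.99}K$,*
$$
\Omega\big(\sqrt{mKT}+m^2K\big)\le\mathfrak R(m,K,T)\le O\big(\sqrt{mKT}+m^2K\log\log(16m)\big).
$$

Let us outline the construction. We hide a small bonus at one of $\Omega(m)$ tallies of one of $\Omega(K)$ *target* actions. A policy with low loss uses one target together with three other actions: a *key* and two *anchors*. Replacing any of these four costs $\Omega(m)$.

The losses force the four actions to take turns in long runs, with a period slightly larger than $m$. This drift leaves plays of the key and of both anchors scattered through every run of the target. Those plays are cheap only at one exact tally. Since the tallies sum to $m$, the key then determines the tally of the target. To test all tallies of all targets, the player must either replace actions many times or pay for many separate defects in each period.

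Our results have two limitations.

**Range of Parameters.** Theorem 2 assumes $K\ge m$, because the construction uses many keys. We have not optimized the exponent $1/320$, and we do not determine the minimax rate for $T<m^{2.99}K$.

**Computation.** Like the algorithms of [MLS22] and [ABGK22], Algorithm 1 is not computationally efficient. Theorem 2 holds regardless of computational resources.

## 4 Related Work

**Policy Regret & Tallying Settings.** Policy regret was formalized by Arora, Dekel and Tewari [ADT12]. The closest works to ours are [MLS22] and [ABGK22], discussed above. Malik, Igoe, Li and Singh [MILS23] obtain regret $\widetilde O(\sqrt{KT}+mK)$ for known $m$ when repeating a single action is optimal. Our hard instances do not have this property.

**Optimistic Planning.** Optimism with infrequent replanning is standard in reinforcement learning [Ort08, JOA10], and [ABGK22] applies it to pairs of actions and tallies. Hosseini, Abbasi-Yadkori and Vakili [HAV26] plan over the remaining horizon in linear bandits with window constraints. Algorithm 1 follows this template. Its confidence widths adapt the MOSS index of Audibert and Bubeck [AB09]. Its checkpoints adapt the doubly logarithmic schedules used for switching costs and batched bandits [CDS13, PRCS16]. Theorem 1 comes from combining these known ideas.

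**Additive Costs of Memory.** For linear bandits with dimension $d$ and a general memory map of length $M$, Liu and Jia [LJ26] prove nearly matching bounds with an additive term of order $dM$. Their hard instance makes the player repeat each of $d$ directions $M$ times. In a tallying bandit that argument gives only $mK$, because the $m$ parameters of an action are all reached in one run. Zamir, Zurek and Chen [ZZC26] prove burn-in lower bounds for general Markov decision processes, where the transitions can be designed. In our problem the transitions are fixed, and the obstruction has to be encoded in the losses.

## 5 Discussion

We have shown that the lower bound of [MLS22] is tight up to a constant at long horizons, and that for $K\ge m$ it is polynomially loose at intermediate ones. On the range $m^{2.99}K\le T\le m^3K$, the minimax regret stays at $m^2K$ up to a $\log\log m$ factor, although noiseless feedback would permit regret $O(mK)$.

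Three questions remain. What is the minimax rate for $mK\ll T\ll m^{2.99}K$? Does the separation persist for a constant number of actions? Is the factor $\log\log m$ necessary?

## Appendix A: Analysis of Algorithm 1

Write $h(\alpha)=h_i(y)$ for $\alpha=(i,y)$. Let $\alpha_t$ be the pair played at time $t$, and let $\alpha_t^\star$ be the pair played by a fixed optimal sequence on its own history. Let $\theta_t$ be the values in force at time $t$. An *epoch* is one execution of line 3. We use two lemmas.

**Lemma 1.** *Every epoch $I$ satisfies $\sum_{t\in I}\theta_t(\alpha_t)\le\sum_{t\in I}\theta_t(\alpha^\star_t)+2m$.*

**Lemma 2.** *There is a random variable $Y\ge0$ with $\mathbb E Y=O(\delta\sqrt{mKT})$ such that*
$$
\sum_{t=1}^T(h-\theta_t)(\alpha_t)+\sum_{t=1}^T(\theta_t-h)(\alpha_t^\star)\le O\big(\sqrt{mKT\log(e/\delta)}\big)+Y.
$$

### A.1 Proof of Theorem 1

We have $\bar n/n_{l+1}\le(\bar n/n_l)^{2/3}$ and $n_{l+1}\ge2n_l$. Hence $O(\log\log(16\bar n))$ checkpoints lie below $\bar n$. A pair that reaches $j$ further checkpoints is played at least $j\bar n$ times. So further checkpoints are reached at most $T/\bar n=mK$ times in total, and there are $O(mK\log\log(16\bar n))$ epochs.

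Lemmas 1 and 2 now give
$$
\mathcal R^{\rm cp}_T\le O\big(\sqrt{mKT\log(e/\delta)}+m^2K\log\log(16\bar n)\big)+Y.
$$
If $\bar n\le m^4$, then $\log\log(16\bar n)=O(\log\log(16m))$. Otherwise $m\log\log(16\bar n)=O(\sqrt{\bar n})$, and the second term is absorbed by the first. Markov's inequality for $Y$ gives the high probability bound, and taking expectations gives the other. ∎

### A.2 Proof of Lemma 1

Compare the plan of epoch $I$ with a hybrid that follows the optimal sequence during $I$ and the plan afterwards. After the first $m$ steps of $I$, the hybrid plays the pairs $\alpha_t^\star$ until $I$ ends. From $m$ steps after $I$ onwards, it plays the same pairs as the plan. The plan has no larger total $\theta$-loss than the hybrid, and $0\le\theta\le1$. Cancelling the common terms proves the claim. ∎

### A.3 Proof of Lemma 2

Put $\kappa_l=\kappa(n_l)$. The checkpoints at least double, so $\sum_l\kappa_l^{-\gamma}=O(1)$ for each fixed $\gamma>0$. Also,
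$$
n_{l+1}\le2n_l\kappa_l^{1/3},\qquad \bar n/\kappa_l\le n_l\le\bar n\kappa_l .
$$
Let $Z_{\alpha,l}=(|\widehat h_l(\alpha)-h(\alpha)|-b(n_l))_+$ if $\alpha$ reaches checkpoint $n_l$, and let $Z_{\alpha,l}=0$ otherwise. The Azuma–Hoeffding inequality, applied to the observations of $\alpha$, gives
$$
\mathbb E Z_{\alpha,l}\le\int_0^\infty2e^{-2n_l(b(n_l)+u)^2}\,du\le\delta\,\kappa_l^{-2}n_l^{-1/2}.
$$
While $n_l$ is the last checkpoint reached by $\alpha$, we have
$$
-Z_{\alpha,l}\le h(\alpha)-\theta(\alpha)\le2b(n_l)+Z_{\alpha,l}.
$$
Before the first checkpoint, $0\le h(\alpha)-\theta(\alpha)\le1$. So the first plays of the pairs contribute at most $mK\le\sqrt{mKT}$.

The terms involving $Z$ contribute at most
$$
Y=\sum_{t,l}Z_{\alpha_t^\star,l}+\sum_{\alpha,l}n_{l+1}Z_{\alpha,l}.
$$
The pairs $\alpha_t^\star$ are deterministic, and therefore
$$
\mathbb EY\le\frac{\delta T}{\sqrt{\bar n}}\sum_l\kappa_l^{-3/2}+2\delta mK\sqrt{\bar n}\sum_l\kappa_l^{-7/6}=O(\delta\sqrt{mKT}).
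$$

It remains to sum the widths. For each of the $mK$ pairs,
$$
\sum_{n_l<\bar n}n_{l+1}b(n_l)\le2\sqrt{\bar n}\sum_l\kappa_l^{-1/6}\sqrt{\log(e\kappa_l/\delta)}=O\big(\sqrt{\bar n\log(e/\delta)}\big).
$$
For $n_l\ge\bar n$ we have $b(n_l)\le\sqrt{\log(e/\delta)/\bar n}$, and at most $T$ plays use such a width. Both totals are $O(\sqrt{mKT\log(e/\delta)})$. ∎

## Appendix B: Analysis of the Lower Bound

We first define a base instance and state four deterministic lemmas about it. We then deduce Theorem 2, and finally prove the lemmas.

### B.1 The Construction

**Parameters.** Let $k$ be an even integer exceeding a sufficiently large numerical constant, and let $w\ge1$ be an integer. Assume
$$
m\ge wk^{40},\qquad K\ge m,\qquad T\ge k^2m. \tag{3}
$$
Implied constants never depend on $k$ or $w$. Set $v_0=\lfloor m/k\rfloor$, $L=1000v_0$, and
$$
B=wk^2,\quad d_q=wk^4,\quad d_p=wk^8,\quad d_x=wk^{12},\quad D=wk^{16},\quad H=wk^{20},
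$$
$$
\eta=\tfrac1{40},\quad\zeta_q=k^{-5},\quad\zeta_p=k^{-9},\quad\zeta_x=k^{-13},\quad\zeta_s=\zeta=k^{-17}.
$$
Let $V$ be the set of multiples of $10D$ in $[v_0,1.1v_0]$. Let
$$
R=\{0\le r<D:\ r\bmod 2d_p<d_p/4,\ \ r\bmod2d_q<d_q/4\},
$$
so that $|R|=D/64$. Below, $v$ ranges over $V$, $r$ over $R$, and $j$ over $\{0,\dots,\lfloor k/10^7\rfloor\}$. Choose integers $m_p,m_q,m_s,m_x$ with sum $m$, within $3$ of $0.219m$, $0.223m$, $0.239m$, $0.319m$ respectively.

**Actions and cells.** A *cell* with *wall* $U$ is the set of tallies $\{U-2v_0,\dots,U\}$. The *depth* of a tally $y$ relative to this cell is $U-y$. There are four types of actions, denoted $p,q,s,x$. Each anchor and each key has one cell, and each target has one cell for every $j$.

| Action | Wall | Major depths | Minor depth |
|---|---|---|---|
| anchor $p_v$ | $m_p+v/2$ | $v$ | $d_p$ |
| anchor $q_v$ | $m_q+v/2$ | $v$ | $d_q$ |
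| key $s_{j,v,r}$ | $m_s-jL$ | $v-d_x-d_p-d_q$ | $d_s=D+r$ |
| target $x$ | $m_x+jL$ | $v-D-r-d_p-d_q$ for all $v,r$ | $d_x$ |

All cells lie in $[0.21m,0.33m]$. All major depths are at least $0.9v_0>H$, and all minor depths are less than $H$. The map
$$
z(s_{j,v,r})=m_x+jL-v+D+r+d_p+d_q
$$
is a bijection from the keys to the tallies at which a target has a major depth. There are $\Omega(k|V||R|)=\Omega(m)$ keys. There are at most $m/100$ keys and anchors in total. We make all remaining actions targets, so there are at least $K/2$ targets.

**Losses.** Each tally $y$ in a cell of an action of type $i$ has a *toll* $\tau(y)$, equal to

- $0$ at major depths;
- $\zeta_i$ at the minor depth;
- $\eta$ at the other depths in $[0,H]$;
- $\zeta$ at all remaining depths.

The tolls of a cell sum to at most $\Gamma:=3\zeta v_0$. For $y$ in a cell of action $i$ with wall $U$, define
$$
g_i(y)=\tau(y)-\sum_{y'=y}^{U}\frac{\tau(y')}{y'}. \tag{4}
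$$
Thus the toll at $y'$ is refunded, in installments of $\tau(y')/y'$, to plays in the same cell with tally at most $y'$. Outside the cells of $i$, set $g_i(y)=1$, and call such a play a *foul*. A play in a cell at a major depth is a *major play*.

The base instance has Bernoulli observations with means $h_i=\frac12+\frac14g_i$. For an action sequence, write
$$
G=\sum_{t=1}^Tg_{a_t}(y_{a_t}(t)),
$$
so that its loss is $T/2+G/4$. The first $\lfloor0.2m\rfloor$ plays of every sequence are fouls.

**Four lemmas.** Let $f(t)$ be the number of fouls in $(t-m,t]$. A time $t\ge m$ is *calm* if $f(t)\le v_0/100$. An action is *active* at a calm time $t$ if it has a play in $(t-m,t]$ that is not a foul.

**Lemma 3.** *At a calm time $t$, exactly one action of each type is active. Each has $y_i(t)\ge0.2m$ and uses only one cell in $(t-m,t]$. The cell of the target has the same index $j$ as the key. Two adjacent calm times have the same active actions and cells.*

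*Call the active actions $p,q,s,x$. Let $U_i$ be their walls, let $\ell_i(t)=U_i-y_i(t)$ be their depths, and let $y_0(t)$ be the number of plays of other actions in $(t-m,t]$. Let $\bar v$ be the mean of the indices $v_p,v_q$ of the anchors. Then*
$$
\sum_i\ell_i(t)=\bar v+y_0(t),\qquad y_0(t)+\sum_i(-\ell_i(t))_+\le f(t). \tag{5}
$$
*In particular, any one depth, and the sum of any two, is at most $\bar v+f(t)$.*

The next lemma converts the signed quantity $G$ into nonnegative charges. We write $c(I)=\sum_{t\in I}c_t$.

**Lemma 4.** *For every action sequence there are charges $c_t\ge0$ with the following properties.*

*(a) Every foul has charge $1$.*

*(b) $c([1,T])\le4G$. In particular, $G\ge0$.*

*(c) Fix a cell of an action $i$ with wall $U$, and an interval $I$ with $N_i(I)\le0.9U$. If $\nu_\ell$ counts the plays of $i$ in $I$ at depth $\ell$, then*
$$
\sum_{\ell=0}^{2v_0}\tau(U-\ell)\,(\nu_\ell-1)_+\le20\,c(I).
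$$

**Lemma 5.** *For every target $x$ and key $s$, some action sequence has $G=O(m+wT/m)$ and plays $x$ at tally $z(s)$ at least $T/4$ times.*

A major play of a target is *matched* if it occurs at a calm time and its tally is within $18w$ of $z(s)$, where $s$ is the active key. All other major plays of targets are *stray*.

**Lemma 6.** *Every action sequence has $O\big(T/k+mG/(kw)\big)$ stray plays.*

### B.2 Proof of Theorem 2

Let
$$
k^\ast=\min\{(m^3K/T)^2,\ (T/(mK))^{1/80}\}.
$$
The claimed bound is $c\,(k^\ast)^{1/4}\sqrt{mKT}$. If $k^\ast$ is below a numerical constant, it follows from (2). Otherwise, let $k$ be the largest even integer at most $k^\ast$, and put
$$
w=\Big\lfloor\Big(\frac{m^3K}{T\sqrt k}\Big)^{1/2}\Big\rfloor\ge1,\qquad\Delta=\frac{w\sqrt k}{m}.
$$
Conditions (3) hold, because $m/w\ge\sqrt{T/(mK)}\ge k^{40}$. We also have
$$
\tfrac14\sqrt k\,mK\le\Delta^2T\le\sqrt k\,mK,\qquad w\Delta T\le m^2K,\qquad m+\frac{wT}m=O(k^{-1/4}\Delta T). \tag{6}
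$$
The first inequality gives $\Delta T\ge\frac12k^{1/4}\sqrt{mKT}$. So it suffices to prove a lower bound of $\Omega(\Delta T)$.

Fix a small numerical constant $\epsilon>0$, and take the threshold for $k$ large in terms of $\epsilon$. Suppose an algorithm has expected regret at most $\epsilon\Delta T$ on the base instance, since otherwise we are done. Write $\mathbb P_0,\mathbb E_0$ for its law on that instance. Lemma 5 and (6) give
$$
\mathbb E_0G\le8\epsilon\Delta T.
$$

Let $\mathcal A$ be the set of pairs $(x,z(s))$, over all targets $x$ and keys $s$. Then $|\mathcal A|=\Omega(mK)$. Let $N_\alpha$ count the plays of $\alpha\in\mathcal A$, and put $n=\lfloor1/(40\Delta^2)\rfloor$. We show that few pairs are played $n$ times.

Suppose an action is inactive at one calm time and active at a later one. In between, its count climbs from at most $v_0/100$ to at least $0.2m$, which takes at least $m/10$ fouls. At least $m/10$ fouls also precede the first calm time. By Lemma 4, at most $40G/m$ combinations of a target and a key are ever active together. So the expected number of pairs in $\mathcal A$ with a matched play is
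$$
O(w\,\mathbb E_0G/m)=O(\epsilon mK).
$$
By Lemma 6 and (6), the expected number of pairs with at least $n$ stray plays is
$$
O\Big(\Delta^2\Big(\frac Tk+\frac{\epsilon m\Delta T}{kw}\Big)\Big)=O\big((k^{-1/2}+\epsilon)mK\big).
$$
For small $\epsilon$ and large $k$, some $\alpha\in\mathcal A$ therefore has $\mathbb P_0(N_\alpha\ge n)\le1/4$.

Form a second instance by lowering $h(\alpha)$ by $\Delta$, and call its law $\mathbb P_\alpha$. Generate the observations of every pair in advance. The event $\{N_\alpha\ge n\}$ depends only on the first $n$ observations of $\alpha$, the observations of the other pairs, and the randomness of the algorithm. Both means of $\alpha$ are within $1/100$ of $1/2$, so each of its observations contributes relative entropy at most $5\Delta^2$. Pinsker's inequality gives
$$
\mathbb P_\alpha(N_\alpha\ge n)\le\tfrac14+\sqrt{5n\Delta^2/2}\le\tfrac12.
$$

On the complementary event, the player's loss in the second instance is
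$$
T/2+G/4-\Delta N_\alpha\ge T/2-\Delta n.
$$
By Lemma 5, the optimal loss is at most $T/2+O(m+wT/m)-\Delta T/4$. By (6), we have $n\le T/\sqrt k$, and the difference of the two losses is at least $\Delta T/8$. Regret is nonnegative, so its expectation is at least $\Delta T/16$. ∎

### B.3 Proof of Lemma 6

We use the following local statement, with the charges of Lemma 4.

**Lemma 7.** *Let $W$ be an interval of length at most $m$. Let $\Sigma$ and $W^\ast$ consist of the times within $20km$ and $5m$ of $W$, respectively. If $\Sigma\subseteq[1,T]$ and $c(\Sigma)\le B$, then $W$ contains $O\big(v_0(1+c(W^\ast)/w)\big)$ stray plays.*

Partition $[1,T]$ into intervals of length $m$, the last possibly shorter. By Lemma 4(b), the intervals satisfying the hypotheses of Lemma 7 contain $O(T/k+mG/(kw))$ stray plays in total.

Only $O(k)$ intervals have $\Sigma\not\subseteq[1,T]$. Each time belongs to $O(k)$ of the sets $\Sigma$, so only $O(kG/B)$ intervals have $c(\Sigma)>B$. These exceptional intervals contain $O(km+mG/(kw))$ timesteps. Finally, $km\le T/k$ by (3). ∎

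### B.4 Proof of Lemma 7

There are at most $B$ fouls in $\Sigma$. After its first $m$ steps, all its times are calm and have the same active actions $p,q,s,x$.

Steps 1–4 below refer only to times within $O(m)$ of the time under discussion, so their conclusions hold except within $O(m)$ of the ends of $\Sigma$. Step 5 refers to times within $4km$ and is applied four times. All conclusions will therefore hold on $W^\ast$.

For an interval $I=(t,t']$, the definition of the counts gives
$$
N_i(I)-N_i(I-m)=\ell_i(t)-\ell_i(t'). \tag{7}
$$

**Step 1: Almost all plays are major.** Any $m$ consecutive steps contain $U_i\pm O(v_0)$ plays of each active action $i$. Split these steps into two intervals with at most $0.9U_i$ plays of $i$ each, and apply Lemma 4(c). Every non-major depth has toll at least $\zeta$. So any $m$ consecutive steps contain $O(v_0+B/\zeta)=O(v_0)$ non-major plays, including fouls.

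In particular, they contain major plays of all four actions. Lemma 3 then gives $\max\{v_p,v_q\}\le\bar v+B$. The spacing of $V$ forces $v_p=v_q=:v$. Lemma 3 now has two further consequences:

- At a major play, the other three depths are at most $0.3v_0$.
- At a major play of an anchor at time $t$, the other three depths are at most $f(t)\le B$.

**Step 2: The actions take turns.** List the major plays in order, and split the list into maximal groups of the same action. A *run* is the time interval from the first to the last play of a group. By Step 1, runs are shorter than $m$, and consecutive runs are $O(v_0)$ apart.

Let $\Lambda,\Lambda'$ be successive runs of $i$. Consider the interval from the end of $\Lambda$ to the start of the run that follows $\Lambda'$. In it, $\ell_i$ twice descends from at least $0.9v_0$ to at most $0.3v_0$. So $i$ is played twice at every depth in $[0.3v_0,0.8v_0]$. Since $\zeta v_0/3>20B$, Lemma 4(c) shows that the interval contains more than $0.9U_i$ plays of $i$. Those outside $\Lambda'$ are non-major. Hence every run of $i$ contains at least $0.8U_i$ plays of $i$.

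By (7), all but $O(v_0)$ plays in $\Lambda+m$ are plays of $i$. Thus $\Lambda+m$ contains no whole run of another action. It therefore meets exactly one run $\Lambda^+$ of $i$, and all but $O(v_0)$ of its times lie in $\Lambda^+$. Applying the same argument to $\Lambda^+-m$ shows that the endpoints of $\Lambda^+$ are within $O(v_0)$ of those of $\Lambda+m$.

From the start of $\Lambda$ until just before $\Lambda^+$, each active action $i'$ is played $U_{i'}\pm O(v_0)$ times. It therefore has exactly one run there. So the runs follow a fixed cyclic order.

Fix an integer $\rho=O(v_0)$ that exceeds the endpoint errors above, the distances between consecutive runs, and the number of non-major plays in any $m$ consecutive steps. The starting times $\sigma_1<\sigma_2<\cdots$ of the runs satisfy
$$
|\sigma_{l+4}-\sigma_l-m|\le\rho. \tag{8}
$$

**Step 3: Between its runs, a depth falls and then rises.** Fix an active action $i$ and an active anchor $a\ne i$. An *absence* of $i$ is an interval $I=(t_0,t_3]$ from the end of a run $\Lambda$ of $i$ to the end of the run preceding $\Lambda^+$. It is shorter than $m$ and contains exactly one run $F=[t_1,t_2]$ of $a$. Its *falling part* is $(t_0,t_2]$, and its *rising part* is $(t_1,t_3]$.

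An *expiry* of $i$ is a time $t$ with $a_{t-m}=i$, and its depth is $\ell_i(t-1)$. A *defect* of $i$ is an expiry of $i$ in a falling part, or a play of $i$ in a rising part. A defect is *low* if its depth is at most $H$. It is *costly* if it is low and its depth differs from $d_i$. We claim that $I$ contains
$$
O(B/\zeta)\text{ defects},\qquad O(B/\zeta_i)\text{ low defects},\qquad O\big(c((t_0-m,t_3])\big)\text{ costly defects}. \tag{9}
$$

To prove this, let $\varphi$ count the fouls in $(t_0-m,t_3]$, and let $\nu_\ell$ count the plays of $i$ in $I$ at depth $\ell$. Put $\ell^\circ=\ell_i(t_0)$, which is a major depth. The depth never exceeds $\ell^\circ$ in $I$, because descending again before $t_3$ would require a major play of $i$. So there are no plays or expiries at depths $\ell\ge\ell^\circ$.

A play without an expiry moves the depth from some $\ell+1$ to $\ell$. An expiry without a play moves it from some $\ell$ to $\ell+1$. Both events have depth $\ell$. A simultaneous play and expiry leave the depth unchanged. Since $\ell_i(t_1),\ell_i(t_2)\le\varphi$, we obtain the following.

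- If $\varphi\le\ell<\ell^\circ$, the falling part has one fewer expiry than plays at depth $\ell$. Also, one play at depth $\ell$ occurs by time $t_1$. So there are at most $2(\nu_\ell-1)$ defects at depth $\ell$.
- If $\ell<\varphi$, the falling part has no more expiries than plays at depth $\ell$. So there are at most $2\nu_\ell$ defects at depth $\ell$.

Plays at negative depths are fouls. Hence the number of defects in any set of depths is at most $4\varphi+2\sum_\ell(\nu_\ell-1)_+$, where the sum is over the nonnegative depths in the set.

The absence contains no major play of $i$, so $N_i(I)=O(v_0)$ and Lemma 4(c) applies. The relevant tolls are at least $\zeta$, $\zeta_i$ and $\eta$ in the three cases of (9). This proves (9).

**Step 4: Remote depths are small, and the runs drift.** Call a time *$A$-remote* for $i$ if it is at distance at least $A\rho$ from every run of $i$. In the absence above, choose a major play $t_\ast\in F$ at distance at least $4\rho$ from both ends of $F$. Then $\ell_i(t_\ast)\le B$, and $t_\ast\pm m$ lie in the neighbouring runs of $a$. Let $t$ be a $2$-remote time of the absence.

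- If $t\le t_\ast$, then (7) gives $\ell_i(t)\le B+N_i((t,t_\ast])$. The plays counted here expire in $(t+m,t_\ast+m]$, which lies in the next falling part.
- If $t>t_\ast$, then (7) gives $\ell_i(t)\le B+N_i((t_\ast-m,t-m])$. This interval lies in the previous rising part.

In both cases (9) gives $\ell_i(t)=O(B/\zeta)=O(wk^{19})$. Thus $\ell_i\le H$ at all $2$-remote times.

If $t$ is $4$-remote, the shifted intervals above consist of $3$-remote times, so the defects counted are low. Therefore
$$
-B\le\ell_i(t)\le O(B/\zeta_i)=O(k^3d_i)\qquad\text{at $4$-remote times.} \tag{10}
$$

An absence also contains only $O(B/\zeta)$ plays of $i$ at $2$-remote times. Indeed, those up to $t_\ast$ expire in the next falling part, and the later ones are defects themselves. The window $(t_\ast-m,t_\ast]$ contains at least $U_i-B$ plays of $i$, and each of its times is either $2$-remote or within $2\rho$ of $\Lambda$. So at least $U_i-v_0/8$ plays of $i$ lie within $2\rho$ of $\Lambda$. Summing over $4n$ consecutive runs, and using $\sum_iU_i=m+v$, gives
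$$
\sigma_{l+4n}-\sigma_l\ge n(m+v_0/2)-4\rho. \tag{11}
$$

**Step 5: The drift spreads each action through the other runs.** A *host* for $i$ is a run of $x$ or $s$ that is not a run of $i$. A time is *$A$-inner* if it lies in a run, at distance at least $A\rho$ from both of its ends.

*Claim.* Let $A\ge10$ be a numerical constant, and let $t$ be a $6A$-inner time of a host $M$ for $i$. Suppose $\ell_i\ge d_i/3$ at all $A$-inner major plays of hosts for $i$ within distance $4km$ of $t$. Then
$$
|\ell_i(t)-d_i|\le1+e_i(t)=O(B), \tag{12}
$$
where $e_i(t)$ counts the costly defects of $i$ within distance $4A\rho$ of $t$.

*Proof.* Let $J$ be either $(t-4A\rho,t]$ or $(t,t+4A\rho]$. We first show that $J$ contains at least $d_i/4$ defects of $i$. For a run $E$, write $E^{(n)}$ for the run of the same action $n$ cycles later.

*Case 1: $M$ lies in a falling part.* Let $E$ be the first anchor run after $M$. It is not a run of $i$, and the run just before it is a host. Let $\phi_n$ be the start of $E^{(-n)}$ minus the midpoint of $J-nm$. By (8) and (11),
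$$
0<\phi_0\le m,\qquad|\phi_{n+1}-\phi_n|\le\rho,\qquad\phi_n\le\phi_0-nv_0/2+4\rho. \tag{13}
$$
So the first $n$ with $\phi_n\le0$ satisfies $1\le n\le3k$ and $\phi_n>-\rho$.

For this $n$, the interval $J-nm$ contains the start of $E^{(-n)}$. It also contains more than $\rho$ times that are $A$-inner in the preceding host, and one of these is a major play. Between that play and the start of $E^{(-n)}$, the depth $\ell_i$ falls from at least $d_i/3$ to at most $B$. Hence
$$
N_i(J-nm)\ge d_i/3-B.
$$

Now let $0\le n'\le n$. By (11), the interval $J-n'm$ begins at least $6\rho$ after the start of $M^{(-n')}$. Since $\phi_{n'}>-\rho$, it ends at most $(2A+2)\rho$ after the start of $E^{(-n')}$. It thus lies in a falling part and consists of $4$-remote times. A net rise of $\ell_i$ by $u$ over this interval requires expiries at $u$ distinct depths, of which at least $u-1$ are costly defects. So $u=O(B)$ by (9), and (7) gives
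$$
N_i(J-n'm)\ge N_i(J-(n'+1)m)-O(B).
$$
Iterating, and using $d_i\ge k^2B$, we obtain $N_i(J-m)\ge d_i/3-O(kB)\ge d_i/4$. These plays expire in $J$, where they are defects.

*Case 2: $M$ lies in a rising part.* Let $E$ be the run just after the last anchor run that precedes $M$. Then $E$ is a host, and that anchor is not $i$. Let $\phi_n$ be the midpoint of $J+nm$ minus the start of $E^{(n)}$. Again (13) holds, and we take the first $n$ with $\phi_n\le0$.

The interval $J+nm$ contains the end of an anchor run, followed by an $A$-inner major play of $E^{(n)}$. Between them, $\ell_i$ rises by at least $d_i/3-B$. Each unit of this rise needs an expiry, so $N_i(J+(n-1)m)\ge d_i/3-B$.

For $0\le n'\le n$, the interval $J+n'm$ begins at most $(2A+2)\rho$ before $E^{(n')}$. By (11), it ends at least $5\rho$ before the end of $M^{(n')}$. It thus lies in a rising part and consists of $4$-remote times. A net fall of $\ell_i$ by $u$ over it requires plays at $u$ distinct depths, so again $u=O(B)$. By (7),
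$$
N_i(J+(n'-1)m)\ge N_i(J+n'm)-O(B).
$$
Iterating gives $N_i(J)\ge d_i/4$, and these plays are defects.

In both cases, the defects in $J$ are low and only $O(B)$ of them are costly. So some defect in $J$ has depth $d_i$. Using both choices of $J$, we find times $t^-\le t\le t^+$, within $4A\rho$ of $t$, at which $\ell_i=d_i$.

Between $t^-$ and $t^+$, the depth travels from $d_i$ to $\ell_i(t)$ and back. This produces both plays and expiries at $|\ell_i(t)-d_i|$ distinct depths. One of these two kinds of event consists of defects, and at most one of the depths is $d_i$. This proves (12). ∎

**Step 6: Applying the claim to $s,x,p,q$ in turn.** Let the active key be $s_{j,v_s,r}$. At a major play of $s$, equation (5) reads
$$
(\ell_x-d_x)+(\ell_p-d_p)+(\ell_q-d_q)=v-v_s+y_0. \tag{14}
$$
At a $10$-inner major play, (10) bounds the absolute value of the left side by $O(k^3d_x)=O(D/k)$. Since $0\le y_0\le B$ and $10D$ divides $v-v_s$, we conclude that $v_s=v$.

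At a major play of $x$ whose depth has parameters $(v',r')$, equation (5) reads
$$
(\ell_s-d_s)+(\ell_p-d_p)+(\ell_q-d_q)=\xi+y_0, \tag{15}
$$
where
$$
\xi=(v-v')+(r'-r)=y_x-z(s).
$$
By the definitions of $V$ and $R$, the number $\xi$ is within $d_p/4$ of a multiple of $2d_p$. It is also within $d_q/4$ of a multiple of $2d_q$.

We now verify the hypothesis of the claim four times, with $A=10,60,360,2160$. Each verification uses (12) for the actions already treated, and (10) for the actions still to come.

1. *The key $s$.* By (15), $\ell_s=(v-v')+D+r'+O(k^3d_p)$. Since $\ell_s\ge-B$ and $10D$ divides $v-v'$, we have $v\ge v'$. Hence $\ell_s\ge0.9D\ge d_s/3$.
2. *The target $x$.* By (14), $\ell_x=d_x+O(k^3d_p)\ge d_x/3$.
3. *The anchor $p$.* In runs of $s$, (14) gives $\ell_p=d_p+O(k^3d_q)$. In runs of $x$, (15) gives $\ell_p=d_p+\xi+O(k^3d_q)$. Either way, $\ell_p$ is within $d_p/3$ of an odd multiple of $d_p$. Since $\ell_p\ge-B$, we get $\ell_p\ge d_p/3$.
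4. *The anchor $q$.* Now $\ell_q$ equals $d_q+O(B)$ or $d_q+\xi+O(B)$. The same reasoning gives $\ell_q\ge d_q/3$.

So (12) holds for every active $i$, at every $12960$-inner time of its hosts in $W^\ast$.

**Step 7: Counting stray plays.** Consider the runs of $x$ that meet $W$, together with the nearest run of $s$ on either side of each. Call a time $t$ in one of these runs *regular* if it is $12960$-inner and $e_i(t)\le w$ for each of the three other active actions $i$. At a regular time, those three actions satisfy $|\ell_i-d_i|\le2w$.

Only $O(1)$ absences are involved. By (9), they contain $O(c(W^\ast))$ costly defects in total. Each defect is counted by $e_i(t)$ for $O(\rho)$ times $t$. So the number of irregular times in these runs is
$$
O\big(v_0(1+c(W^\ast)/w)\big).
$$
If there are at least $m/100$ irregular times, the lemma follows from $|W|\le m$.

Otherwise, each third of each of these runs of $s$ contains a regular major play. At such a play, (14) gives $y_0\le6w$. Let $t\in W$ be a regular major play of $x$. Choose a regular major play $t'$ in the last third of the preceding run of $s$, and another, $t''$, in the first third of the following run of $s$. By Step 2, $t''-t'\le m$. Therefore
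$$
y_0(t)\le y_0(t')+y_0(t'')\le12w.
$$
Now (15) gives $|y_x(t)-z(s)|\le18w$, so the play is matched. Every stray play in $W$ thus occurs at an irregular time. ∎

### B.5 Proof of Lemma 5

Let $s=s_{j,v,r}$. Use the anchors $p=p_v$ and $q=q_v$, and the $j$th cell of $x$. The four walls $U_i$ sum to $m+v$. We repeat a word of length $m+v$ that contains $U_i$ copies of each action $i$. After the first $m$ steps, $\ell_i(t)=U_i-y_i(t)$ is then the number of copies of $i$ in $(t,t+v]$, and $a_{t-m}=a_{t+v}$.

**The word.** It consists of four blocks $\mathsf P,\mathsf X,\mathsf S,\mathsf Q$, in this order. Block $\mathsf P$ contains only $p$, and block $\mathsf Q$ contains only $q$. Number the positions so that $\mathsf X$ starts at $0$.

Reserve $d_p+d_q+d_s+d_x\le3D$ consecutive residues modulo $v$, and assign $d_i$ of them to each action $i$. In $\mathsf X\cup\mathsf S$, a position with a reserved residue holds its assigned action. The other positions hold $x$ in $\mathsf X$ and $s$ in $\mathsf S$.

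Choose the length of $\mathsf X\cup\mathsf S$ so that $x$ and $s$ occur $U_x+U_s$ times in total. Then choose the boundary between these blocks so that $x$ occurs $U_x$ times. Finally, choose the lengths of $\mathsf P$ and $\mathsf Q$ to complete the counts of $p$ and $q$.

Whichever residues were reserved, the blocks $\mathsf X,\mathsf S,\mathsf Q$ start at positions $0$, $U_x+O(kD)$ and $U_x+U_s+O(kD)$. Some residue is at cyclic distance at least $v/6-1$ from each of $0$, $U_x$ and $U_x+U_s$. Since $kD\le v/k$, we can choose the reserved residues to be at cyclic distance at least $v/10$ from all three starting positions.

**The depths.** While $(t,t+v]$ lies within one block, the depths are as follows.

| | $\mathsf P$ | $\mathsf X$ | $\mathsf S$ | $\mathsf Q$ |
|---|---|---|---|---|
| $\ell_p$ | $v$ | $d_p$ | $d_p$ | $0$ |
| $\ell_x$ | $0$ | $v-d_s-d_p-d_q$ | $d_x$ | $0$ |
| $\ell_s$ | $0$ | $d_s$ | $v-d_x-d_p-d_q$ | $0$ |
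| $\ell_q$ | $0$ | $d_q$ | $d_q$ | $v$ |

The increment of $\ell_i$ at time $t$ is $\mathbb 1[a_{t+v}=i]-\mathbb 1[a_t=i]$, which does not change sign across any one boundary between blocks. So in each period, $\ell_i$ rises once from $0$ to a peak and falls once back to $0$. Each peak is a major depth.

The descent uses exactly one play at each depth below the peak. Call any other play below the peak *extra*. An extra play of $i$ has $a_t=a_{t+v}=i$ and lies at a residue reserved for $i$. So there are $O(kd_i)$ of them per period.

An extra play has depth $d_i$, unless $(t,t+v]$ crosses a boundary of the block in which $\ell_i$ peaks. In that case, the choice of residues makes its depth at least $v/10-3D-1>H$. Either way, its toll is at most $\zeta_i$.

**The cost.** Consider a depth $\ell$ below the peak, with tally $y=U_i-\ell$. Each period has $y-O(kD)$ plays of $i$ with tally at most $y$. By (4), their refunds cancel the toll of the descending play at this depth, up to $O(\tau(y)kD/m)$. The peak has no toll, and greater depths contribute neither tolls nor refunds. So each period adds at most
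$$
O\Big(\sum_ikd_i\zeta_i+\Gamma kD/m\Big)=O(w)
$$
to $G$. The first period and the final incomplete one add $O(m)$.

Every full period after the first plays $x$ at its peak at least $U_x-v-O(kD)\ge0.3(m+v)$ times. The tally at this peak is $z(s)$. Since $T\ge k^2m$, there are at least $T/4$ such plays. ∎

### B.6 Proof of Lemma 4

**The charges.** Give every foul charge $1$. Consider a play of $i$ at time $t$ with tally in some cell, and a tally $y\ge y_i(t)$ of the same cell. If $i$ is played at tally $y$ during $[t,t+m)$, we say that the first such play *covers* $t$. Otherwise, $y$ is *uncovered* for $t$.

A play at time $t'$ with tally $y$ covers only plays of the same action in $(t'-m,t']$. So the number $\operatorname{cov}(t')$ of plays that it covers is at most $y$. If this play is not a foul, give it the charge
$$
c_{t'}=\tau(y)\Big(1-\frac{\operatorname{cov}(t')}{y}\Big)\ge0.
$$
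Property (a) holds by definition.

For (c), consider a play in $I$ that is not the first in $I$ at its tally $y$. It covers only plays in $I$, of which there are at most $0.9U\le0.95y$. Its charge is therefore at least $\tau(y)/20$, and (c) follows.

**The uncovered refunds.** Let $u_t$ be the sum of $\tau(y)/y$ over the tallies uncovered for $t$, with $u_t=0$ at fouls. By (4),
$$
G=\sum_tc_t-\sum_tu_t,\qquad u_t\le5\Gamma/m.
$$
We claim that, for every $t\le T-m$,
$$
u_t\le\frac{c((t-m,t+m))}{4m}. \tag{16}
$$
We may assume that the play at $t$ is not a foul. Let $\varphi$ count the fouls in $(t-m,t+m)$. If $\varphi>v_0/100$, then (16) follows from $20\Gamma\le v_0/100$. This covers all $t<m$. Otherwise, all times in $[t,t+m)$ are calm and have the same active actions, one of which is $i=a_t$. There are two cases.

*Some active anchor has no major play in $[t,t+m)$.* This anchor then has at least $0.19m$ plays there with toll at least $\zeta$. Any $m$ consecutive steps contain at most $y$ plays of one action with tally at most $y$. So the anchor's plays at tally $y$ in $[t,t+m)$ together cover at most $2y$ plays. Summing over its cell gives
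$$
c([t,t+m))\ge\zeta\big(0.19m-2(2v_0+1)\big)\ge20\Gamma,
$$
which implies (16).

*Both active anchors have major plays in $[t,t+m)$.* Lemma 3 gives $\max\{v_p,v_q\}\le\bar v+\varphi$, and hence $\min\{v_p,v_q\}\ge\bar v-\varphi$. At a major play of an anchor other than $i$, Lemma 3 then gives $\ell_i\le2\varphi$. A count can rise to a tally only through a play at that tally. So only the top $2\varphi$ tallies of the cell can be uncovered for $t$. Thus $u_t\le10\eta\varphi/m=\varphi/(4m)$, which again gives (16).

Summing (16), and using $u_t\le5\Gamma/m$ for the last $m$ steps, yields
$$
G\ge\tfrac12c([1,T])-5\Gamma.
$$
The initial fouls ensure that $c([1,T])\ge20\Gamma$. This proves (b). ∎

### B.7 Proof of Lemma 3

An active action has at least $0.21m$ plays in $(t-2m,t]$. So at most nine actions are active.

Fix $t'\in(t-m,t]$. If $y_i(t)>y_i(t')$, then $i$ is played during $(t',t]$ at every tally in $(y_i(t'),y_i(t)]$. This range meets at most one cell, because crossing between cells takes more than $f(t)$ fouls. So the increase of $y_i$ is at most the number of its fouls in the window, plus $2v_0+1$ if $i$ is active. The total decrease of the counts is at most their total increase. Hence
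$$
\sum_{i\in\mathcal X}|y_i(t)-y_i(t')|\le2\big(9(2v_0+1)+f(t)\big)\le37v_0.
$$

It follows that $y_i(t)$ is within $39v_0$ of the wall of every cell that $i$ uses in the window. This cell is therefore unique, and $y_i(t)\ge0.2m$. All plays of inactive actions in the window are fouls. So the walls of the active actions sum to $m\pm352v_0$.

Each wall is within $m/10^4+O(v_0)$ of $0.219m$, $0.223m$, $0.239m$ or $0.319m$, according to its type. If $n_p,n_q,n_s,n_x$ count the active actions of each type, integrality gives
$$
219n_p+223n_q+239n_s+319n_x=1000.
$$
This forces exactly four active actions. The equation then becomes $n_q+5n_s+25n_x=31$, so there is one action of each type.

Let $j_x$ and $j_s$ be the indices of the cells of the target and the key. The four walls sum to $m+\bar v+(j_x-j_s)L$. Since $L=1000v_0$, we get $j_x=j_s$.

Counts change by at most one per step. Active actions have counts near their walls, while inactive ones have counts at most $v_0/100$. So adjacent calm times have the same active actions and cells.

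The equality in (5) holds because the walls sum to $m+\bar v$ and all counts sum to $m$. For the inequality, suppose $y_i(t)=U_i+n$ with $n>0$. The last $n$ plays of $i$ in the window have tallies above $U_i$, and so they are fouls. The $y_0(t)$ plays of inactive actions are fouls as well. The final assertion of the lemma follows from (5). ∎
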